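# A Sharp Factor of Nine for Feedback from the Limit Cycles of Unrescaled BI-SMART

Claude

*Autonomous unpublished manuscript*

***Abstract*—Byrne's feedback method replaces inconsistent projection data by pseudodata read from a limit cycle of the block-iterative SMART algorithm (BI-SMART), and then restarts. We show that, for the unrescaled algorithm, each such restart divides the Kullback–Leibler inconsistency by at least nine. This holds for every nonnegative matrix with unit column sums and no zero row, all positive data, and any choice of subsets. Examples show that nine cannot be improved. If the exponent of the algorithm is multiplied by an admissible factor $\gamma\ge1$, the worst-case number of restarts grows at least as $\gamma^2$, and with full rescaling the feedback need not converge. Convergence of each run to a limit cycle is assumed, as in the original method, and is verified in the examples.**

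## I. Introduction

Let $P$ be a nonnegative $I$ by $J$ matrix with unit column sums and no zero row, and let $y>0$ be a vector of projection data. Noise usually leaves the system $y=Px$ without a nonnegative solution. We measure its *inconsistency* by

$$\Delta(y)=\min_{x\ge0}KL(Px,y),\qquad KL(a,b)=\sum_i\Big(a_i\log\frac{a_i}{b_i}+b_i-a_i\Big),$$

and write $\hat y$ for the unique vector $Px$ attaining the minimum. The simultaneous multiplicative algebraic reconstruction technique (SMART) converges to a minimizing image [4]. Its row-action version, MART [5], and its block-iterative version, BI-SMART [1] (see also [6]), use one subset of the data at each step. On inconsistent data they are observed to approach a cycle of images.

To extract one image from the cycle, Byrne [1] proposed a "feedback" method: project the cycle vectors, treat the result as new data, and run the algorithm again. He reported that two or three restarts often suffice in simulations, and left open which criterion the limiting data satisfy. Convergence of the scheme is established in [2]. We know of no earlier bound on its rate that is independent of the matrix.

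One might expect the rate to deteriorate with the size of the system, its conditioning, or the number of subsets. We show that without rescaling it does not: the worst-case ratio of successive inconsistencies is exactly $1/9$. We also find the worst-case distance from $\hat y$ to the limiting data, and show that a geometric mean of the first cycle already minimizes $KL(Px,y)$ to within a factor $9/8$. For the rescaled exponents used to accelerate each run [1], [3], we give upper and lower bounds on the number of restarts that agree up to a constant factor.

The proof reduces an arbitrary system to a single pixel, and then arbitrarily many subsets to two. What remains is an inequality in two real variables.

## II. The BI-SMART Algorithm and Its Feedback

Partition $\{1,\dots,I\}$ into subsets $S^1,\dots,S^N$, and let $\sum^n$ denote summation over $i\in S^n$. Put $\sigma_{nj}=\sum^nP_{ij}$ and $m_n=\max_j\sigma_{nj}$. Fix an exponent $\gamma\ge1$ such that

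$$\theta:=\gamma\max_n m_n\le1 .$$

One *sweep* of BI-SMART takes $z^0$ to $z^N$ through the steps

$$z_j^n=z_j^{n-1}\exp\Big[\gamma\sum\nolimits^nP_{ij}\log\frac{y_i}{(Pz^{n-1})_i}\Big],\qquad n=1,\dots,N. \tag{1}$$

A *run* repeats the sweep from a positive starting vector. The *unrescaled* algorithm has $\gamma=1$; with singleton subsets it is the MART of [1, eq. (4)]. When the $m_n$ are equal, the choice $\theta=1$ gives the fully rescaled iteration [1, eq. (3)].

For a sweep, and for $i\in S^n$, put

$$y_i'=(Pz^{n-1})_i,\qquad d_i=\log(y_i/y_i'). \tag{2}$$

The sweep multiplies $z_j^0$ by $\exp[\gamma(P^Td)_j]$. By a *cycle* for $y$ we mean nonnegative vectors $z^0,\dots,z^N=z^0$ that satisfy (1) and

$$y'>0,\qquad P^Td\le0. \tag{3}$$

The vectors of a cycle have a common support, on which $(P^Td)_j=0$. The feedback method replaces $y$ by the *pseudodata* $y'$.

*Lemma 1:* If the sweeps of a run converge, their limit is a cycle. Moreover, every $y>0$ has at least one cycle.

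*Proof:* If the sweeps converge, each $d_i$ has a limit in $(-\infty,+\infty]$. A positive limit for $(P^Td)_j$ would make $z_j$ grow geometrically, so all these limits are nonpositive. Since $P$ has no zero row, the limit of $d$ is finite. This gives (3).

For existence, take $R\ge y_i/P_{ij}$ for all $P_{ij}>0$. From $(Pz)_i\ge P_{ij}z_j$ we get

$$z_j^n\le(z_j^{n-1})^{1-\gamma\sigma_{nj}}R^{\gamma\sigma_{nj}}.$$

Thus each step preserves $(0,R]^J$; in particular, all runs are bounded. By Brouwer's theorem the map $z^0\mapsto\max(z^N,\varepsilon)$, taken entrywise, has a fixed point in $[\varepsilon,R]^J$. There $0\le z_j^0-z_j^N\le\varepsilon$, so $P^Td\le0$. The $d_i$ are bounded below independently of $\varepsilon$, and hence also above. A subsequential limit as $\varepsilon\to0$ is a cycle. ∎

We do not prove that every run converges to a cycle. Our upper bounds hold for all cycles, however they are found. Given a cycle, define

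$$L=\sum_i(y_i-y_i'),\qquad \bar x_j=\prod_{n}(z_j^{n-1})^{\sigma_{nj}}, \tag{4}$$

with $\bar x_j=0$ off the support.

*Theorem 1:* Let $\gamma=1$. Every cycle satisfies

$$\Delta(y')\le\tfrac19\Delta(y), \tag{5}$$

$$KL(Px,y')\le KL(Px,y)-\tfrac89\Delta(y)\quad\text{for all }x\ge0, \tag{6}$$

$$L\le\Delta(y)\le KL(P\bar x,y)\le\tfrac98L. \tag{7}$$

*Corollary:* Let $\gamma=1$ and $y^0=y$, and let $y^{k+1}$ be the pseudodata of any cycle for $y^k$. Then $y^k$ converges to a vector $y^\infty>0$ with $\Delta(y^\infty)=0$, and

$$\big\|\sqrt{y^k}-\sqrt{y^\infty}\big\|_2\le\tfrac43\,3^{-k}\sqrt{\Delta(y)}, \tag{8}$$

$$KL(\hat y,y^\infty)\le\tfrac19\Delta(y), \tag{9}$$

where square roots are taken entrywise. If all the cycles used are strictly positive, then $y^\infty=\hat y$.

Three restarts therefore leave at most $1/729$ of the inconsistency, which accounts for the speed reported in [1]. By (6), each restart on inconsistent data brings them closer to the projections of every nonnegative image, including the true one. Section V shows that the constants in (5), (6) and (9) are best possible.

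The classical way to relate cycles to an optimal fit is to let a relaxation parameter tend to zero, as Censor, Eggermont and Gordon did for Kaczmarz's method [7]. Baillon, Combettes and Cominetti [8] showed that cycles of projections onto three or more convex sets have no universal variational characterization; [9] surveys this subject. Inequality (7) gives an approximate variational property of BI-SMART cycles at a fixed exponent.

## III. An Inequality for a Single Pixel

Let $p_1,\dots,p_N>0$ sum to one, and let $a_0,\dots,a_N=a_0$ be positive. Put

$$A=\sum_np_na_{n-1},\qquad G=\prod_na_{n-1}^{p_n},\qquad E_\gamma=\sum_np_na_{n-1}\Big[\Big(\frac{a_n}{a_{n-1}}\Big)^{1/(\gamma p_n)}-1\Big].$$

We shall prove that $E_1\ge8(A-G)$. The next lemma is the case $N=2$, with $a_0=1$ and $a_1=e^h$.

*Lemma 2:* If $p,q>0$, $p+q=1$ and $h\ge0$, then

$$W(h):=pe^{h/p}+qe^{-ph/q}+8e^{qh}-9p-9qe^h\ge0 .$$

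*Proof:* Put $s=pq$ and $\delta=p-q$, so that $\delta^2=1-4s$. With $F(t)=pe^{qt}+qe^{-pt}-1$, we have

$$f(t):=e^{-qst}W(st)=F((1-s)t)-9F(-st).$$

Both $W$ and $f$ vanish at zero, together with their first derivatives.

*Case 1: $\delta\le0$.* For $k\ge2$ the coefficient of $t^k/k!$ in $f$ is

$$s\,[q^{k-1}+(-1)^kp^{k-1}]\,[(1-s)^k-9(-s)^k].$$

It is nonnegative, because $q\ge p$ and $1-s\ge3s$.

*Case 2: $\delta\ge1/\sqrt2$.* Here $q<0.1465$ and $(p/q)^3>5.8^3>e^5$. Writing $r=h/q$ and using $r+e^{5-r}\ge6$, we find

$$pe^{-h}W''(h)\ge e^{qh/p}+\frac{p^3}{q}e^{-h/q}-9pq\ge1+q^2(r+e^{5-r})-9pq\ge1-9q+15q^2>0 .$$

Hence $W\ge0$.

*Case 3: $0<\delta<1/\sqrt2$.* Put $\eta=\delta^2$, so that $0<\eta<1/2$ and $1/8<s<1/4$. We express $f$ through the mean and variance of a random variable, and then estimate these.

The exponents occurring in $f$ are

$$(k_1,\dots,k_5)=\big(-p(1-s),\ -qs,\ 0,\ ps,\ q(1-s)\big),$$

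and $k_1$ is the smallest. Their mean and variance are

$$c=-\frac{\delta(1+\eta)}{10},\qquad v=\frac15\sum_i(k_i-c)^2=\frac1{16}+\frac{31\eta+7\eta^2+\eta^3}{400}.$$

The Laplace transform of $F(\alpha t)$ is $s\alpha^2/[\lambda(\lambda^2+\alpha\delta\lambda-s\alpha^2)]$. The transform of $f$ is therefore

$$s\,\frac{\eta(1+2s)\lambda^2-\delta s(1-s)(1+8s)\lambda+8s^3(1-s)^2}{\prod_i(\lambda-k_i)}
=s\eta(1+2s)\,\frac{(\lambda-\beta)^2+\omega^2}{\prod_i(\lambda-k_i)},$$

where

$$\tau=\frac{s(1-s)}{1+2s},\qquad \beta=\frac{\tau(1+8s)}{2\delta},\qquad \omega=\frac{\tau\sqrt{16s-1}}{2\delta}.$$

These numbers satisfy $\beta^2-3\omega^2=\tau^2\eta$.

Let $U=(U_1,\dots,U_5)$ be uniform on the probability simplex, and let $X=\sum_i k_iU_i$. The convolution of the five functions $e^{k_it}$ is

$$K(t)=\frac{t^4}{24}\,\mathbb E\,e^{tX}$$

(the Hermite–Genocchi formula). Its transform is $1/\prod_i(\lambda-k_i)$, and $K(0)=K'(0)=0$. Thus $f$ is a positive multiple of $K''-2\beta K'+(\beta^2+\omega^2)K$.

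Fix $t>0$ and reweight the law of $U$ by $e^{tX}/\mathbb Ee^{tX}$. Under the new law, let $\mu$ and $V$ be the mean and variance of $X$, and let $u_i$ be the mean of $U_i$. With $w=4/t$, we have $(\log K)'=w+\mu$ and $(\log K)''=-w^2/4+V$. It suffices, then, to prove that

$$Q:=(w+\mu-\beta)^2-\tfrac14w^2+\omega^2+V\ge0. \tag{10}$$

We use twice the elementary bound

$$(\xi-r)^2-\tfrac14\xi^2\ge-\tfrac13r^2\qquad(\xi,r\in\mathbb R). \tag{11}$$

If $\mu\ge\beta$, then (10) is clear. If $\beta-\sqrt3\,\omega\le\mu\le\beta$, it follows from (11). Furthermore,

$$\beta-\sqrt3\,\omega=\frac{2\tau\delta^3}{1+8s+\sqrt{48s-3}}\le\frac{2\tau\delta^3}{1+20s}\le\frac{\delta^3}{20}.$$

The two inequalities here amount to $(12s-1)(1-4s)\ge0$ and $(8s-1)(10s-1)\ge0$. We may therefore assume $\mu\le\delta^3/20$. Since $\mu$ increases with $t$ from the value $c$, the difference $\nu=\mu-c$ satisfies

$$0\le\nu\le\frac{\delta}{10}+\frac{3\delta^3}{20}. \tag{12}$$

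Applying (11) with $\xi=w+\nu$ gives

$$Q\ge\tfrac12w\nu+\tfrac14\nu^2+V-\Gamma,\qquad \Gamma:=\tfrac13(\beta-c)^2-\omega^2. \tag{13}$$

To estimate $w\nu$ we use the standard integration by parts on the simplex. The vector field with components $U_i(k_i-X)$ is tangent to the simplex and to its faces, and its divergence within the simplex is $5(c-X)$. The derivative of $X$ along it is $\sum_i U_ik_i^2-X^2$. The divergence theorem, applied to this field times $e^{tX}$, yields

$$\frac{5\nu}{t}=\sum_iu_i(k_i-c)^2-\nu^2-V. \tag{14}$$

Now consider the convex function $\varphi(k)=(k-c)^2+\frac12(k-c)-v$, for which $\sum_i\varphi(k_i)=0$. We claim that $\varphi(k_1)\le0$. Indeed,

$$b:=c-k_1=\frac{15+11\delta+5\delta^2+\delta^3}{40}<\frac23 .$$

From $11\delta\le5+6.05\eta$ and $\delta^3\le0.95\eta$ we get $b-\frac12\le0.3\eta$. Hence $b(b-\frac12)\le\eta/5\le v$, which is the claim.

By convexity, the nonpositive values of $\varphi(k_i)$ all precede the positive ones as $k_i$ increases. The $u_i$ are ordered like the $k_i$, as one sees by interchanging two coordinates of $U$. So there is a number $u_*$ with $(u_i-u_*)\varphi(k_i)\ge0$ for every $i$. Summing gives

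$$\sum_iu_i(k_i-c)^2\ge v-\tfrac12\nu .$$

Insert this and (14) into (13), noting that $\frac12w\nu=2\nu/t$, and discard the remaining term $\frac35V$. We obtain

$$Q\ge H-\Gamma,\qquad H:=\tfrac25v-\tfrac15\nu-\tfrac3{20}\nu^2 .$$

We finish by showing that $H>0.015>\Gamma$. By (12),

$$1000H\ge25-20\delta+29.5\delta^2-30\delta^3+2.5\delta^4-2.375\delta^6\ge25-20\delta+29.5\delta^2-30\delta^3 .$$

The last cubic is decreasing, and its value at $1/\sqrt2$ is $39.75-35/\sqrt2>15$.

For $\Gamma$ we have

$$\Gamma=\frac{\tau^2\eta}{3}+\frac{\tau(3-2\eta)(1+\eta)}{30}+\frac{\eta(1+\eta)^2}{300},\qquad
\tau=\frac18-\frac{\eta(1+\eta)}{8(3-\eta)}\le\frac{3-\eta-\eta^2}{24}.$$

Since $\eta<1/2$, it follows that

$$\begin{aligned}
\Gamma&\le\frac{\eta(3-\eta)^2}{1728}+\frac{9-10\eta^2+\eta^3+2\eta^4}{720}+\frac{\eta(1+\eta)^2}{300}\\
&\le\frac{9\eta-5.5\eta^2}{1728}+\frac{1-\eta^2}{80}+\frac{\eta+2.5\eta^2}{300}
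\le\frac{12.5+8.6\eta-7.3\eta^2}{1000}.
\end{aligned}$$

The last numerator increases on $[0,1/2]$ to the value $14.975$. This proves (10). ∎

*Lemma 3:* For every $N$, we have $E_1\ge8(A-G)$.

*Proof:* Let $a_-$ and $a_+$ be the least and greatest of the $a_n$, and put $h=\log(a_+/a_-)$. We may assume $h>0$. Differentiation gives the two formulas

$$a(e^r-1)=\max_{Y\ge0}\,[Yr-KL(Y,a)],\qquad A-G=\min_{g\ge0}\sum_np_nKL(g,a_{n-1}). \tag{15}$$

For $Y_1,Y_2,g\ge0$, put

$$B=(Y_1-Y_2)h,\qquad \Phi(Y,a)=KL(Y,a)+8KL(g,a)\ge0,$$

and consider, for $0\le p\le1$, the function

$$B-p\,\Phi(Y_1,a_-)-(1-p)\,\Phi(Y_2,a_+). \tag{16}$$

For $0<p<1$ its supremum over $(Y_1,Y_2,g)$ is $a_-W(h)$, by (15), and this is nonnegative by Lemma 2. For $p=0$ or $p=1$ the supremum is also nonnegative: take all three variables equal to $a_+$ or to $a_-$, respectively.

The function (16) is continuous, concave in $(Y_1,Y_2,g)$, and affine in $p$, which ranges over a compact interval. Under these conditions Sion's minimax theorem [10] allows the supremum and the minimum over $p$ to be interchanged. Given $\varepsilon>0$, we can thus choose $Y_1,Y_2,g$ so that

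$$\Phi(Y_1,a_-)\le B+\varepsilon,\qquad \Phi(Y_2,a_+)\le B+\varepsilon .$$

The other two combinations are controlled by the identity

$$\Phi(Y_1,a_+)+\Phi(Y_2,a_-)=\Phi(Y_1,a_-)+\Phi(Y_2,a_+)-B .$$

Both terms on the left are nonnegative, so each is at most $B+2\varepsilon$. By convexity in $a$, both $\Phi(Y_1,a)$ and $\Phi(Y_2,a)$ are at most $B+2\varepsilon$ throughout $[a_-,a_+]$.

Cut the cyclic sequence $(a_n)$ into an arc from $a_-$ to $a_+$ and an arc back. Put $Y^{(n)}=Y_1$ for the steps of the first arc and $Y^{(n)}=Y_2$ for those of the second. Then (15) gives

$$E_1-8(A-G)\ge\sum_nY^{(n)}\log\frac{a_n}{a_{n-1}}-\sum_np_n\Phi(Y^{(n)},a_{n-1})\ge B-(B+2\varepsilon).$$

Let $\varepsilon\to0$. ∎

## IV. From One Pixel to an Arbitrary System

*Proof of Theorem 1:* For later use we allow any $\gamma$, and suppose that $E_\gamma\ge C(A-G)$, with $C>0$, whenever the weights $p_n$ are the nonzero $\sigma_{nj}$ of a column. For $\gamma=1$, Lemma 3 gives $C=8$.

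Let $j$ belong to the support of the cycle. Steps with $\sigma_{nj}=0$ leave $z_j$ unchanged and can be omitted. For the other steps, Jensen's inequality and (1) give

$$\sum\nolimits^nP_{ij}e^{d_i}\ge\sigma_{nj}\big(z_j^n/z_j^{n-1}\big)^{1/(\gamma\sigma_{nj})}.$$

Apply the single-pixel inequality with $a_n=z_j^n$, and sum over $j$:

$$L=\sum_j\sum_nz_j^{n-1}\sum\nolimits^nP_{ij}(e^{d_i}-1)\ge C\sum_j\Big(\sum_n\sigma_{nj}z_j^{n-1}-\bar x_j\Big).$$

On the other hand, the log-sum inequality gives

$$KL(P\bar x,y')\le\sum_j\sum_n\sigma_{nj}KL(\bar x_j,z_j^{n-1})=\sum_j\Big(\sum_n\sigma_{nj}z_j^{n-1}-\bar x_j\Big).$$

Therefore

$$\Delta(y')\le KL(P\bar x,y')\le L/C. \tag{17}$$

We combine this with a monotonicity relation of the kind used in Byrne's convergence proofs [2], [4]. For every $x\ge0$, condition (3) gives

$$KL(Px,y)=KL(Px,y')+L-x^TP^Td\ge KL(Px,y')+L. \tag{18}$$

Equality holds for $x=\bar x$, since $P^Td$ vanishes on its support. From (17) and (18),

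$$\Delta(y)\ge\Delta(y')+L\ge(1+C)\Delta(y'),\qquad \Delta(y)\le KL(P\bar x,y)\le(1+1/C)L. \tag{19}$$

With $C=8$ these give (5) and (7). Substituting $L\ge\frac89\Delta(y)$ in (18) gives (6). ∎

*Proof of the Corollary:* Let $\hat y^k$ be the best fit to $y^k$. Repeated use of (6) shows that

$$KL(\hat y^k,y^l)\le\tfrac19\Delta(y^k)\qquad\text{for all }l>k. \tag{20}$$

Since $\|\sqrt a-\sqrt b\|_2^2\le KL(a,b)$, the triangle inequality and (5) give

$$\big\|\sqrt{y^k}-\sqrt{y^l}\big\|_2\le\tfrac43\sqrt{\Delta(y^k)}\le\tfrac43\,3^{-k}\sqrt{\Delta(y)} .$$

So $y^k$ converges and (8) holds. The vectors $\hat y^k$ have the same limit, which therefore lies in the closed cone $\{Px:x\ge0\}$. For fixed $x>0$, the numbers $KL(Px,y^k)$ are bounded by (6), so $y^\infty>0$. Inequality (9) is the limit of (20) with $k=0$.

If all cycles are strictly positive, then $P^T\log(y^k/y^{k+1})=0$ for each $k$, and hence $P^T\log(y^\infty/y)=0$. The gradient of the convex function $KL(Px,y)$ then vanishes wherever $Px=y^\infty$, so $y^\infty=\hat y$. ∎

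## V. Examples Showing That Nine Is Sharp

*Theorem 2:* Let $\gamma=1$, $N\ge2$ and $0<\varepsilon<1/9$. There are inconsistent systems with $N$ singleton subsets, on which every run of the feedback method converges to a cycle, such that

1) in one system, $\Delta(y^{k+1})\ge(\frac19-\varepsilon)\Delta(y^k)$ for every $k$;
2) in another, $y^\infty=y^1$ and $KL(\hat y,y^\infty)\ge(\frac19-\varepsilon)\Delta(y)$.

Thus none of the constants in (5), (6) and (9) can be improved, even for MART.

*Proof:* It suffices to treat $N=2$, since we can append equations $x_j=1$ in new pixels.

We first compute a family that is needed again in Section VI. Take one pixel and $N$ singleton subsets, with $P_{n1}=1/N$, so that $\theta=\gamma/N$. In the variables $u_n=\log z^n$ and $v_n=\log(Ny_n)$, equations (1) and (2) become

$$u_n=(1-\theta)u_{n-1}+\theta v_n,\qquad v_n'=u_{n-1}. \tag{21}$$

A sweep is an affine contraction, so every run converges to the unique cycle. Let $\zeta=\exp(2\pi\sqrt{-1}/N)$. If $v_n=\operatorname{Re}(b\zeta^n)$, substitution in (21) gives

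$$v_n'=\operatorname{Re}(b'\zeta^n),\qquad b'=\frac{\theta b}{\zeta-1+\theta}. \tag{22}$$

For $N=2$ and $\gamma=1$ this reads $b'=-b/3$. Starting from $y=\frac12(e^t,e^{-t})$ with $t>0$, we obtain

$$\Delta(y^k)=\cosh(3^{-k}t)-1 .$$

Taking $t$ small proves 1).

For 2), keep the same data and add a pixel:

$$P=\begin{pmatrix}1/2&0\\1/2&1\end{pmatrix}.$$

At $x=(1,0)$ the gradient of $KL(Px,y)$ is $(0,t)$. Hence $\hat y=(\frac12,\frac12)$ and $\Delta(y)=\cosh t-1$.

A sweep adds $(d_1+d_2)/2$ to $\log z_1$ and $d_2$ to $\log z_2$. After its first step, $\log(2y_1/z_1)=d_1/2$. Since $(Pz)_2\ge z_1/2$, it follows that $d_2\le d_1/2-2t$. So $\frac32\log z_2-\log z_1$ decreases by at least $2t$ in every sweep. The run is bounded, and therefore $z_2\to0$.

Boundedness also gives a lower bound on $d_2$. The first step replaces $z_1$ by $\sqrt{2y_1z_1}$, so $z_1$ stays bounded away from zero. Thus $\log z_1$ obeys the contraction (21) with a perturbation that tends to zero. The run converges to the one-pixel cycle, and

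$$y^1=\tfrac12(e^{-t/3},e^{t/3}).$$

These data are consistent, with the strictly positive solution $(e^{-t/3},\sinh(t/3))$. Later runs converge by the convergence theorem for consistent systems [1], and they leave the data unchanged by (6). Hence $KL(\hat y,y^\infty)=\cosh(t/3)-1$. Taking $t$ small proves 2). ∎

The second example also displays the other phenomenon reported in [1]: the feedback returns a strictly positive image, although the SMART image has a zero entry.

## VI. Feedback for the Rescaled Algorithm

*Theorem 3:* Let $\gamma\ge1$ and $\theta\le1$. Every cycle satisfies

$$\Delta(y')\le\Big(1+\frac{2(1-\theta)}{\gamma^2}\Big)^{-1}\Delta(y). \tag{23}$$

Conversely, let $N\ge2$ and $1\le\gamma\le N$. There is an inconsistent system with all $\sigma_{nj}=1/N$, on which every run converges to a cycle and

$$\Delta(y^{k+1})\ge\Big(1+\frac{4\pi^2(1-\theta)}{\gamma^2}\Big)^{-1}\Delta(y^k)\qquad\text{for every }k. \tag{24}$$

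For $\gamma=N$ the pseudodata of this system are periodic and do not converge.

*Proof:* For $\theta=1$, (23) follows from (18). For $\theta<1$ it suffices, by (19), to prove

$$E_\gamma\ge\frac{2(1-\theta)}{\gamma^2}(A-G)\qquad\text{whenever all }\gamma p_n\le\theta .$$

Put $\alpha_n=1/(\gamma p_n)$ and $t_n=a_n/a_{n-1}$. Since $\sum_n(a_n-a_{n-1})=0$,

$$\gamma E_\gamma=\sum_na_{n-1}\Big[\frac{t_n^{\alpha_n}-1}{\alpha_n}-(t_n-1)\Big].$$

Each bracket is nonnegative. When $t_n\ge1$, comparison of second derivatives shows that it is at least $2(\alpha_n-1)(\sqrt{t_n}-1)^2$. Now $\alpha_n-1\ge(1-\theta)/(\gamma p_n)$, so the Cauchy–Schwarz inequality over the increasing steps gives

$$E_\gamma\ge\frac{2(1-\theta)}{\gamma^2}\big(\sqrt{a_+}-\sqrt{a_-}\big)^2 .$$

It remains to use a known reverse form of the arithmetic–geometric mean inequality (compare [11]). Write $G=a_-^pa_+^q$ with $p,q\ge0$ and $p+q=1$. Convexity of the exponential gives $A\le pa_-+qa_+$. Adding the nonnegative number $qa_-+pa_+-a_-^qa_+^p$, we get

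$$A-G\le a_-+a_+-a_-^pa_+^q-a_-^qa_+^p\le\big(\sqrt{a_+}-\sqrt{a_-}\big)^2 .$$

This proves (23).

For (24), use the family (21), with $b$ real if $N=2$. Since $\sum_nv_n=0$,

$$\Delta(y)=\frac1N\sum_ne^{v_n}-1=c_N|b|^2\,(1+O(|b|)),$$

where $c_2=1/2$ and $c_N=1/4$ for $N\ge3$. If $\theta<1$, then (22) and $\theta=\gamma/N$ give

$$1<\frac{|b|^2}{|b'|^2}=1+\frac{4(1-\theta)}{\theta^2}\sin^2\frac\pi N<1+\frac{4\pi^2(1-\theta)}{\gamma^2}.$$

So (24) holds at every restart when the initial $b\ne0$ is small enough. If $\theta=1$, then (21) gives $v_n'=v_{n-1}$, with indices modulo $N$. The data are permuted cyclically and $\Delta(y^k)$ is constant. ∎

For balanced subsets, that is, when all $\sigma_{nj}=1/N$, and for $1\le\gamma<N$, the worst-case number of restarts needed to reduce the inconsistency to a fraction $\varepsilon\le1/2$ of its initial value is therefore

$$\Theta\Big(\frac{\gamma^2}{1-\gamma/N}\,\log\frac1\varepsilon\Big),$$

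with absolute implied constants. The case $\gamma=N$ shows that the convergence of the pseudodata stated in [1] does not hold in general with the factor $m_n^{-1}$ of [1, eq. (3)].

This failure is not confined to one pixel. Suppose that each column has exactly one nonzero entry in each subset, equal to $1/N$, as happens when the subsets are views that partition the image into rays. With $\gamma=N$, step $n$ satisfies the equations in $S^n$ exactly. Consequently $\sum^{n+1}y_i'=\sum^ny_i$, with indices modulo $N$, and $L=0$. For any strictly positive cycle, (18) then gives $KL(Px,y')=KL(Px,y)$ for all $x\ge0$, so the restart removes none of the inconsistency.
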